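# The Price of an Unknown Lengthscale in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much cumulative regret is lost in noisy Gaussian process bandit optimization when the kernel lengthscale $\ell$ is unknown. We work in the non-Bayesian setting, where the function has a bounded reproducing kernel Hilbert space (RKHS) norm. The *price of adaptation* over an interval $[\ell_1,\ell_0]$ is the smallest factor within which one algorithm can match the known-lengthscale minimax regret throughout the interval. We determine this price up to constant factors whenever $\ell_1$ is at least a small negative power of the horizon $T$.

For the squared exponential kernel in $d$ dimensions, the price is $\Theta\big(\big(\frac{\log(1+\ell_0\sqrt{\log T})}{\log(1+\ell_1\sqrt{\log T})}\big)^{d/4}\big)$. It is therefore bounded for lengthscales above $(\log T)^{-1/2+\Omega(1)}$, and of order $(\ell_0/\ell_1)^{d/4}$ for lengthscales below $(\log T)^{-1/2}$. For the Matérn-$\nu$ kernel, it is $\Theta\big((\ell_0/\ell_1)^{d\nu^2/(2\nu+d)^2}\big)$. The analysis also shows that the minimax regret for a fixed, known squared exponential kernel is $\Theta\big(\sqrt{T(\log T/\log\log T)^d}\big)$.

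## I. Introduction

Gaussian process (GP) methods are a standard tool for optimizing an unknown function from noisy evaluations. Their regret guarantees are stated for a given kernel, and a central parameter of that kernel is its lengthscale. If the lengthscale is set too long, the algorithm may never find a narrow peak. If it is set too short, the algorithm spends samples ruling out peaks that cannot exist. In applications, the right value is rarely known.

Several algorithms cope with an unknown lengthscale [3]–[5], and their guarantees have moved progressively closer to those available when it is known. To our knowledge, it has remained open how far this can go: can one algorithm be minimax optimal for many lengthscales at once, and if not, what must it lose? For the squared exponential (SE) kernel the question is delicate. At a fixed lengthscale the regret differs from $\sqrt T$ only by logarithmic factors, so an analysis that ignores such factors cannot give the answer.

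In this paper, we answer the question up to constant factors for the SE and Matérn kernels. The two behave differently. For the Matérn kernel, the price is always a power of the ratio between the longest and shortest candidate lengthscales. For the SE kernel, there is a wide range in which adaptation costs only a constant factor, with a transition at $\ell\approx(\log T)^{-1/2}$.

### A. Setup

The domain is $D=[0,1]^d$. In round $t$, a possibly randomized algorithm selects $x_t\in D$ and observes $y_t=f(x_t)+z_t$, where the $z_t$ are independent $N(0,1)$ variables. Its cumulative regret is $\sum_{t=1}^T(\sup_D f-f(x_t))$. The horizon $T$ is known.

We specify the kernels through their spectral densities:
$$k_\ell(x,x')=\int_{\mathbb R^d}e^{i\langle\xi,x-x'\rangle}s_\ell(\xi)\,d\xi,\qquad s_\ell(\xi)=\ell^d s(\ell|\xi|).$$
Here $|\cdot|$ is the Euclidean norm, $s(r)\propto e^{-r^2/2}$ for the SE kernel, and $s(r)\propto(2\nu+r^2)^{-\nu-d/2}$ for the Matérn kernel. We normalize so that $k_\ell(x,x)=1$. Both kernels are positive and decreasing in $|x-x'|/\ell$.

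Let $\|\cdot\|_\ell$ be the RKHS norm on $D$. A *hyperparameter* is a pair $\lambda=(\ell,B)$ with $\ell\in(0,1]$ and $B\ge1$, and it defines the class
$$\mathcal F_\lambda=\{f:\ \|f\|_\ell\le B,\ \|f\|_\infty\le1\}.$$
For $B=1$, this is the RKHS unit ball. We use two performance measures:

- **Worst-case regret:** $R_T(\lambda)$ is the supremum over $\mathcal F_\lambda$ of an algorithm's expected cumulative regret. Its infimum over algorithms is $R_T^*(\lambda)$.
- **Price of adaptation:** For a fixed $B$ and $\ell_1\le\ell_0$,
$$\Gamma_T(\ell_0,\ell_1)=\inf_{\text{algorithms}}\ \sup_{\ell\in[\ell_1,\ell_0]}\frac{R_T(\ell,B)}{R_T^*(\ell,B)}.$$

### B. Related Work

With a known kernel, regret bounds are usually expressed through the information gain $\gamma_T$ [2], and $\sqrt{T\gamma_T}$ is attainable up to logarithmic factors [11], [12]. For the SE kernel, Scarlett, Bogunovic and Cevher [1] proved a lower bound of order $\sqrt{T(\log T)^{d/2}}$. Iwazaki [13] obtained $\sqrt{T(\log T/\log\log T)^d}$ on the sphere. Ma and Scarlett [14] proved a lower bound of order $\sqrt{T\gamma_T/\log T}$ for general kernels, and obtained constant-factor rates for several kernels of low smoothness. We are not aware of a constant-factor rate for the SE kernel.

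With an unknown lengthscale, Wang and de Freitas [3] analyze expected improvement, and Berkenkamp, Schoellig and Krause [4] enlarge the function class over time. Ziomek, Adachi and Osborne [5] balance several candidate lengthscales. For a fixed true lengthscale, their bound is within a slowly growing factor of the bound for GP-UCB run with that lengthscale. These are upper bounds, and they are not comparisons with the minimax regret.

The closest work to ours concerns adaptation to other parameters. Locatelli and Carpentier [7] showed that an unknown Hölder exponent has a polynomial cost, and Hadiji [8] characterized the attainable exponents. Zhu and Nowak [9] did the same for the dimension of a linear bandit, and Liu and Singh [10] for the Matérn smoothness $\nu$. These characterizations hold up to logarithmic factors.

Our lower bound uses the argument of [7]: low regret on a simple function limits exploration, so a peak added to that function goes unnoticed. For the Matérn kernel, the resulting bound has the same form as that of [10]. Our algorithm follows [8] in moving from fine to coarse models while remembering what was found, and it drops a model by a test similar to that of [21]. Obtaining the price up to constants raises three further difficulties:

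1. The hard functions must be optimal at every lengthscale. From [1], we use band-limited peaks, together with a bound on the sum of their squares. Those peaks are too wide at long lengthscales, where polynomial peaks as in [13] do better. We cover both regimes with band-limited functions that can oscillate faster than their bandwidth on $D$, a phenomenon known as superoscillation [22].
2. We need an algorithm for polynomials of growing degree that loses no logarithmic factor. We use the information ratio [15], minimax duality [16], [17], the square-root potential of [17], and chaining, which was applied to information ratios in [18]. The new ingredient is a hierarchy of partitions adapted to the posterior, whose size is controlled by the volume of a complex projective variety.
3. Approximation error must not be amplified by the dimension of the model. As in [19], [20], we prevent this by splitting the domain.

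## II. Main Results

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $\nu$, and may change from line to line. We write $\asymp$ for equality up to such constants. For $\epsilon\in(0,1]$, define
$$m_\lambda(\epsilon)=\begin{cases}\dfrac{L}{\log(1+\ell\sqrt L)},\quad L=\log\dfrac{eB}{\epsilon}&\text{(SE)},\\[3mm] \dfrac1\ell\Big(\dfrac B\epsilon\Big)^{1/\nu}&\text{(Matérn)},\end{cases}\qquad N_\lambda(\epsilon)=m_\lambda(\epsilon)^d.$$
The function $m_\lambda(\epsilon)$ is continuous, is decreasing in $\epsilon$ and $\ell$, and is at least $1/\ell$. Up to constants, $N_\lambda(\epsilon)$ counts the places where $\mathcal F_\lambda$ can hide a peak of height $\epsilon$. We also define
$$\epsilon_\lambda(\rho)=\max\{\epsilon\le1:\rho\epsilon\le N_\lambda(\epsilon)\},\qquad \epsilon^*_\lambda=\max\{\epsilon\le1:T\epsilon^2\le N_\lambda(\epsilon)\}.$$
Informally, $\epsilon_\lambda(\rho)$ is the smallest peak height that can be ruled out at a regret cost of $\rho$.

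We first state the lower bound.

**Theorem 1** (Lower Bound). *Fix $T\ge1$, $\rho>0$, and hyperparameters $\lambda_0=(\ell_0,B_0)$ and $\lambda_1=(\ell_1,B_1)$ with $\ell_1\le\ell_0$. Every algorithm with $R_T(\lambda_0)\le\rho$ satisfies*
$$R_T(\lambda_1)\ge cT\min\big\{\epsilon_{\lambda_1}(\rho),\ B_1(\ell_1/\ell_0)^{d/2}\big\}.\tag{1}$$

We call $\lambda_0,\lambda_1$ *nested* if $\ell_1\le\ell_0$ and $B_1\ge B_0(\ell_0/\ell_1)^{d/2}$. In this case, $\mathcal F_{\lambda_0}\subseteq\mathcal F_{\lambda_1}$ by (4) below, and the second term of the minimum can be dropped.

The upper bound lets us prescribe a target accuracy for each hyperparameter.

**Theorem 2** (Upper Bound). *Let $\Lambda$ be any set of hyperparameters, let $\theta:\Lambda\to(0,1]$, and suppose that*
$$S=\sum_{i\ge1}2^i\sup\big\{N_\lambda(2^{-i}):\lambda\in\Lambda,\ \theta(\lambda)\le2^{-i}\big\}\tag{2}$$
*is finite, where an empty supremum is zero. Then there is an algorithm with $R_T(\lambda)\le C(S+T\theta(\lambda))$ for all $\lambda\in\Lambda$ and all $T$.*

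Combining the two theorems gives the following.

**Corollary 1** (Attainable Regret).

1. *For every $\lambda$ and $T$, we have $R_T^*(\lambda)\asymp T\epsilon^*_\lambda$.*
2. *Let $\lambda_0,\lambda_1$ be nested. Up to constant factors, the Pareto-optimal pairs $(R_T(\lambda_0),R_T(\lambda_1))$ are $(\rho,\ \rho+T\epsilon_{\lambda_1}(\rho))$ for $\rho\ge R_T^*(\lambda_0)$. That is, each such pair is attainable, and every algorithm does no better than one of them.*
3. *For every $T$ and $\rho>0$, there is one algorithm that satisfies, for all $\lambda$,*
$$R_T(\lambda)\le C\rho\,u_\lambda\log^2(eu_\lambda),\qquad u_\lambda=\max\{1,\ T\epsilon_\lambda(\rho)/\rho\}.$$

Our main result identifies the price of adaptation over a continuum of lengthscales. Let $\beta=\frac12$ for the SE kernel and $\beta=\frac{\nu}{2\nu+d}$ for the Matérn kernel.

**Theorem 3** (Price of Adaptation). *Fix $B\ge1$, and allow the constants to depend on $B$. For all sufficiently large $T$, the following hold uniformly over $T^{-\beta/(2d)}\le\ell_1\le\ell_0\le1$:*

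1. *For the SE kernel,*
$$\Gamma_T(\ell_0,\ell_1)\asymp\left(\frac{\log(1+\ell_0\sqrt{\log T})}{\log(1+\ell_1\sqrt{\log T})}\right)^{d/4}.$$
2. *For the Matérn kernel,*
$$\Gamma_T(\ell_0,\ell_1)\asymp(\ell_0/\ell_1)^{d\nu^2/(2\nu+d)^2}.$$

**Comparisons between the regimes:** Table I summarizes the rates within the range of Theorem 3. Its first row shows that the lower-bound rate found on the sphere in [13] is the exact rate on the cube. Its second row shows that the power of $\log T$ in [1] is exact at short lengthscales.

| Kernel and lengthscales | Minimax regret, $\ell$ known | Price of adaptation |
|---|---|---|
| SE, above $(\log T)^{-1/2+\Omega(1)}$ | $\sqrt{T(\log T/\log\log T)^d}$ | $1$ |
| SE, below $(\log T)^{-1/2}$ | $\sqrt{T\ell^{-d}(\log T)^{d/2}}$ | $(\ell_0/\ell_1)^{d/4}$ |
| Matérn | $\ell^{-\frac{d\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}$ | $(\ell_0/\ell_1)^{\frac{d\nu^2}{(2\nu+d)^2}}$ |

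*Table I: Orders of growth for fixed $B$. Every entry is both an upper and a lower bound.*

For the SE kernel, $N_\lambda(\epsilon)/N_{(1,1)}(\epsilon)\to1$ as $\epsilon\to0$, for every fixed $\lambda$. Part 3 of Corollary 1 with $\rho=T\epsilon^*_{(1,1)}$ therefore gives
$$\limsup_{T\to\infty}R_T(\lambda)/R^*_T(\lambda)\le C\quad\text{for every }\lambda.$$
This algorithm knows neither $\ell$ nor $B$, and $C$ depends only on $d$. By Theorem 3, no such guarantee is possible for the Matérn kernel.

Section III proves Theorem 1, and Sections IV and V prove the remaining results.

## III. Construction of the Hard Functions

We use the following standard description of the RKHS (see [6, Sec. 3]). We have $\|f\|_\ell\le B$ if and only if, on $D$,
$$f(x)=\int e^{i\langle\xi,x\rangle}F(\xi)s_\ell(\xi)\,d\xi\quad\text{for some $F$ with}\quad\int|F|^2s_\ell\le B^2.\tag{3}$$
Since $s$ is decreasing, $s_{\ell_1}\ge(\ell_1/\ell_0)^ds_{\ell_0}$ for $\ell_1\le\ell_0$. As noted in [6], this gives
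$$\|f\|_{\ell_1}\le(\ell_0/\ell_1)^{d/2}\|f\|_{\ell_0}.\tag{4}$$
Moreover, if $g\in L^2(\mathbb R^d)$ has its Fourier transform supported in $\{|\xi|\le\Omega\}$, then Plancherel's theorem gives
$$\|g\|_\ell^2\le\frac{\|g\|_{L^2}^2}{(2\pi\ell)^d\,s(\ell\Omega)}.\tag{5}$$

The peaks that we need are described by the following lemma.

**Lemma 1.** *Fix $\lambda=(\ell,B)$ and $\epsilon\in(0,1]$. There are $M\ge\max\{cN_\lambda(\epsilon),\,200\cdot6^d\}$ functions $g_1,\dots,g_M:D\to[-1,1]$ such that:*

1. *$\max_Dg_j\ge3/7$ for all $j$;*
2. *$\sum_jg_j(x)^2\le6^d\min\{1,|x|^2\}$ for all $x\in D$;*
3. *$\|g_j\|_\ell\le CB/\epsilon$ for all $j$.*

We prove it in the next two subsections.

### A. Function Class

Write $m=m_\lambda(\epsilon)$ and $c_1=1/(24d)$. Let $n$ be the smallest odd integer that is at least $\max\{2400/\ell,\,c_1m\}$. The function $P_n(v)=\sin(n\arcsin v)$ is an odd polynomial, equal up to sign to the Chebyshev polynomial of degree $n$. For a frequency $\omega\in(0,\pi/2]$ to be chosen later, define
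$$u(x)=\frac{\sin\omega}{n\omega x}\,P_n\Big(\frac{\sin\omega x}{\sin\omega}\Big),\qquad u(0)=1.$$
Since $|P_n(v)|\le\min\{1,n|v|\}$ on $[-1,1]$, we have
$$|u(x)|\le\min\{1,\ 1/(n|x|)\}\qquad\text{for }|x|\le1.\tag{6}$$
For $|x|>1$, the same bound holds with an additional factor $A=\max_{|v|\le1/\sin\omega}|P_n(v)|$. This factor satisfies
$$A=1\ \text{ if }\omega=\pi/2,\qquad A\le(2/\sin\omega)^n\le(\pi/\omega)^n\ \text{ in general}.\tag{7}$$
Hence $\|u\|_{L^2}^2\le4A^2/n$. In addition, $u$ is a linear combination of the functions $\sin(j\omega x)/x$ with $j\le n$, so its Fourier transform is supported in $[-n\omega,n\omega]$.

Let $a_1,\dots,a_M$ be the points of the grid $\{\frac12+\frac in:0\le i\le\frac{n-1}2\}^d$, and set
$$g_j(x)=\sin(x^{(1)})\prod_{i=1}^du\big(x^{(i)}-a_j^{(i)}\big),$$
where superscripts denote coordinates. We have $M\ge(n/2)^d$, which gives the required bound on $M$. Part 1 of the lemma holds because $g_j(a_j)\ge\sin\frac12>\frac37$.

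By (6), $|g_j|\le1$ on $D$, and the sum of $u^2$ over the grid in one coordinate is at most $2+2\sum_{i\ge1}i^{-2}<6$. Together with $|\sin(x^{(1)})|\le\min\{1,|x|\}$, this proves part 2.

### B. Bounding the RKHS Norm

The Fourier transform of $g_j$ is supported in $\{|\xi|\le\sqrt d(n\omega+1)\}$. By (5) and $\ell\le1$,
$$\|g_j\|_\ell^2\le\frac{CA^{2d}}{(n\ell)^d\,s\big(\sqrt d(n\omega\ell+1)\big)}.\tag{8}$$
Note that $n\ell\ge1$. If $c_1m\le2400/\ell$, then $n\ell\le4800$, and the choice $\omega=\pi/2$ bounds (8) by a constant. We may therefore assume that $c_1m>2400/\ell$, in which case $n\le2c_1m$.

**Matérn kernel:** With $\omega=\pi/2$, the bound (8) is at most $C(n\ell)^{2\nu}\le C(B/\epsilon)^2$.

**SE kernel:** Here (8) is at most $CA^{2d}\exp(d(n\omega\ell)^2)$. Let $w=\ell\sqrt L$, so that $m=L/\log(1+w)$. There are two cases:

- If $w\le1$, we take $\omega=\pi/2$, so that $A=1$. Since $\log(1+w)\ge w/2$, we have $m\ell\le2\sqrt L$, and hence $n\omega\ell\le2\pi c_1\sqrt L$.
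- If $w>1$, we take $\omega=1/w$. Then $n\omega\ell=n/\sqrt L\le3c_1\sqrt L$, and (7) gives $A\le(\pi w)^n\le(1+w)^{2n}\le e^{4c_1L}$.

In both cases,
$$\|g_j\|_\ell^2\le C\exp\big((8c_1+40c_1^2)dL\big)\le Ce^{2L}\le C(B/\epsilon)^2.$$
This completes the proof of Lemma 1. ∎

### C. Completion of the Proof of Theorem 1

Let $\epsilon$ be the minimum in (1), so that $\rho\epsilon\le N_{\lambda_1}(\epsilon)$. Take $g_1,\dots,g_M$ from Lemma 1 for $(\lambda_1,\epsilon)$. With $\delta=c_2\epsilon$ for a small constant $c_2$, define
$$f_0=\delta\,k_{\ell_0}(\cdot,0),\qquad f_j=f_0+7\delta g_j.$$
We have $\|f_0\|_{\ell_0}=\delta$, so $f_0\in\mathcal F_{\lambda_0}$. By (4) and the choice of $\epsilon$, we also have $\|f_0\|_{\ell_1}\le c_2B_1$. Thus $\|f_j\|_{\ell_1}\le Cc_2B_1$ and $\|f_j\|_\infty\le8c_2$, which gives $f_j\in\mathcal F_{\lambda_1}$ for small $c_2$. Let $\mathbb P_j$ and $\mathbb E_j$ refer to running the algorithm on $f_j$.

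**Bounding the divergence by the regret:** For $x\in D$, we have
$$1-k_{\ell_0}(x,0)\ge1-k_1(x,0)\ge\int_{|\xi|\le1/\sqrt d}(1-\cos\langle\xi,x\rangle)\,s_1(\xi)\,d\xi\ge c|x|^2.$$
Since the expected regret on $f_0$ is at most $\rho$, it follows that $\delta\,\mathbb E_0\sum_t|x_t|^2\le C\rho$. The chain rule for the Kullback–Leibler divergence and part 2 of Lemma 1 now give
$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{49\delta^2}{2M}\,\mathbb E_0\sum_{t=1}^T\sum_{j=1}^Mg_j(x_t)^2\le\frac{C\delta\rho}M\le Cc_2.\tag{9}$$

**Combining and simplifying:** Let $V_j$ be the fraction of rounds with $g_j(x_t)>1/7$. Part 2 of Lemma 1 gives $\sum_jV_j\le49\cdot6^d\le M/4$. By Pinsker's inequality, Jensen's inequality and (9),
$$\frac1M\sum_j\mathbb E_jV_j\le\frac14+\sqrt{Cc_2}\le\frac12$$
for small $c_2$. Hence $\mathbb E_jV_j\le\frac12$ for some $j$. We have $\max f_j\ge3\delta$, whereas $f_j(x)\le2\delta$ whenever $g_j(x)\le1/7$. The expected regret on this $f_j$ is therefore at least $\delta T/2$. ∎

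## IV. Bounding the Regret for Piecewise Polynomials

Fix integers $q,n\ge1$, and partition $D$ into $q^d$ cubes of side $1/q$. Let $\mathcal P(q,n)$ be the space of functions that agree on each cube with a polynomial of total degree at most $n$. Such polynomials form a space of dimension $K=\binom{n+d}d$, and $n^d/d!\le K\le(2n)^d$. In this section, we prove the following.

**Proposition 1.** *For every $T\ge1$ and $\eta\in[0,1]$, there is an algorithm whose expected regret is at most*
$$C\big(\sqrt{TKq^d}+T\eta\sqrt K\big)$$
*for every $f:D\to[-1,1]$ within uniform distance $\eta$ of an element of $\mathcal P(q,n)$.*

### A. Auxiliary Lemmas and Definitions

For a finitely supported measure $\mu$, we write $\mu(g)=\sum_x\mu(x)g(x)$ and $\|g\|_\mu^2=\mu(g^2)$. Entropy and mutual information are denoted by $H$ and $I$. The first lemma is standard, and is proved in the appendix.

**Lemma 2.** *Let $P,P'$ be mixtures of the densities $N(v,1)$ with $|v|\le1$. Let $\Delta$ be the difference of their means, and let $h^2=1-\int\sqrt{PP'}$. Then $h^2\ge\Delta^2/16$ and $\mathrm{KL}(P\|P')\ge\Delta^2/8$.*

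The next lemma bounds the packing numbers of polynomial features. It is essential that the bound is linear in $n^d$, with no other dependence on the ambient dimension $K$. We use three classical facts [23], [24]:

- The Veronese variety, which is the image of $\mathbb{CP}^d$ under all monomials of degree $n$, has dimension $d$ and degree $n^d$.
- *(Wirtinger)* A projective variety of dimension $d$ and degree $k$ has Fubini–Study volume $k\pi^d/d!$. In the chart $\{[1:v]\}$, the metric here is $\big((1+|v|^2)|dv|^2-|\langle v,dv\rangle|^2\big)/(1+|v|^2)^2$.
- *(Lelong)* If $Y\subseteq\mathbb C^K$ is a closed analytic set of pure dimension $d$ and $v\in Y$, then the part of $Y$ within distance $r$ of $v$ has Euclidean $2d$-dimensional volume at least $\pi^dr^{2d}/d!$.

**Lemma 3.** *Let $\phi(x)\in\mathbb R^K$ list the monomials of degree at most $n$, let $\mathbf A\in\mathbb R^{K\times K}$, and let $r\in(0,1]$. If $M$ vectors $v_i=\mathbf A\phi(x_i)$ lie in the unit ball and have pairwise distances greater than $r$, then $M\le n^d(20/r)^{2d}$.*

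*Proof.* After a small perturbation, we may assume that $\mathbf A$ is invertible, that $|v_i|\le2$, and that the distances still exceed $r$. Consider the injective linear map $z\mapsto(z_0,\mathbf Az)$, where $z_0$ is the coordinate of the constant monomial. It sends the Veronese variety to a variety $Y\subset\mathbb{CP}^K$ of dimension $d$ and degree $n^d$, which contains each point $[1:v_i]$.

In the chart $\{[1:v]\}$, the Euclidean balls of radius $r/2$ around the $v_i$ are disjoint and lie in $\{|v|\le3\}$. In that region, Fubini–Study lengths are at least $(1+|v|^2)^{-1}\ge\frac1{10}$ times Euclidean lengths. The results of Lelong and Wirtinger then give $M(r/2)^{2d}10^{-2d}\le n^d$. ∎

We now construct the partitions used for chaining. Let $Q(x)$ denote the cube containing $x$.

**Lemma 4.** *Let $X$ have a finitely supported distribution $p$ on $D$. There exist a function $b$ from the support to $\{0,1,2,\dots\}$, and successively finer partitions $\mathcal A_0,\dots,\mathcal A_J$ of the support ending in singletons, such that $Q$ and $b$ are constant on each cell. Moreover, with $Z_j$ denoting the cell of $\mathcal A_j$ containing $X$:*

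1. *$\mathbb E[4^{b(X)}\mid Q(X)]\le5$;*
2. *$\sum_{a\in\mathcal A_0}\sqrt{p(a)}\le C\sqrt{Kq^d}$;*
3. *$H(Z_j\mid Z_0)\le Cj$ for $j\ge1$;*
4. *if $x,x'$ share a cell of $\mathcal A_j$, then every polynomial $P$ of degree at most $n$ satisfies*
$$|P(x)-P(x')|\le4\cdot2^{b(x)-j}\sqrt K\,\|P\|_{p(\cdot\mid Q(x))}.$$

*Proof.* Fix a cube $Q$ with $p(Q)>0$. Let $\psi=\mathbf A\phi$ list an orthonormal basis of the polynomials of degree at most $n$ in $L^2(p(\cdot\mid Q))$, padded with zeros. Then $\mathbb E[|\psi(X)|^2\mid X\in Q]\le K$, and for support points in $Q$,
$$|P(x)-P(x')|\le|\psi(x)-\psi(x')|\,\|P\|_{p(\cdot\mid Q)}.\tag{10}$$
Let $b(x)$ be the least $b\ge0$ with $|\psi(x)|\le2^b\sqrt K$. Then $4^{b(x)}\le1+4|\psi(x)|^2/K$, which proves part 1.

We partition each nonempty set $G=\{x\in Q:b(x)=b\}$ separately, using the metric $|\psi(x)-\psi(x')|/(2^b\sqrt K)$. In this metric, $G$ has diameter at most 2.

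For $j\ge1$, let $G_j$ be a maximal subset of $G$ with pairwise distances greater than $2^{-j}$. Lemma 3 gives $|G_j|\le CK4^{dj}$. We take $J$ large enough that $G_J=G$ for every $G$. Link each point of $G_{j+1}$ to a point of $G_j$ within distance $2^{-j}$, and let $\mathcal B_j$ group the points of $G$ by their ancestor in $G_j$. The partitions $\mathcal B_j$ are nested, and their cells have diameter at most $4\cdot2^{-j}$. Order $G$ so that every cell of every $\mathcal B_j$ is an interval.

Next, we cut $G$ into intervals according to $p(\cdot\mid G)$. Each point of mass at least $1/K$ forms its own interval. Within each remaining run of consecutive points, we close an interval as soon as its mass reaches $1/K$, leaving at most one lighter interval per run. This produces at most $K+(K+1)\le3K$ intervals, each of which is a singleton or has mass at most $2/K$.

These intervals are the cells of $\mathcal A_0$ in $G$. For $j\ge1$, we let $\mathcal A_j$ be their common refinement with $\mathcal B_j$. Part 4 now follows from (10).

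For part 2, the cells in $G$ contribute at most $\sqrt{3Kp(G)}\le2^{-b}\sqrt{15Kp(Q)}$, by Cauchy–Schwarz and part 1. Summing over $b$ and $Q$ gives the claim.

For part 3, let $n_a$ be the number of cells of $\mathcal B_j$ that meet the interval $a$. Since both partitions consist of intervals, $\sum_a(n_a-1)\le|G_j|$. Padding the sum to $3K$ terms with $n_a=1$ and applying Jensen's inequality, we obtain
$$H(Z_j\mid Z_0,\,X\in G)\le\frac2K\sum_a\log n_a\le6\log\Big(1+\frac{|G_j|}{3K}\Big)\le Cj.$$
Since $Z_0$ determines $G$, averaging over $G$ completes the proof. ∎

### B. Completion of the Proof of Proposition 1

**Reduction to a Bayesian problem:** For each admissible $f$, fix $\tilde f\in\mathcal P(q,n)$ with $\|f-\tilde f\|_\infty\le\eta$. These approximants lie in a bounded subset of a finite-dimensional space. Hence there is a finite set $\mathcal X\subset D$ with $\sup_D\tilde f\le\max_{\mathcal X}\tilde f+1/T$ for all of them. Restricting both the actions and the benchmark to $\mathcal X$ costs at most $1+2T\eta$.

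By Pinsker's inequality, the expected regret is Lipschitz in $f|_{\mathcal X}$, uniformly over algorithms. At an additional cost of 1, we may therefore restrict $f$ to a finite set.

The vectors of expected regrets attainable on this finite set form a convex set. Suppose that for every prior, some algorithm has Bayesian regret at most $R$. Then some algorithm has regret below $R+1$ for every $f$ in the set, since otherwise a separating hyperplane would give a prior with Bayesian regret at least $R+1$. From now on, $f$ is drawn from a known finitely supported prior, and $x^*$ is its maximizer on $\mathcal X$, with ties broken in a fixed way.

**The sampling rule:** Let $\mathcal H_t$ be the history before round $t$, and let $p_t$ be the law of $x^*$ given $\mathcal H_t$. Define the numbers
$$r_t=\mathbb E[f(x^*)-p_t(f)]\ge0.$$
Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. Set $t_0=1$, and for $k\ge1$, let $t_k$ be a round of epoch $k-1$ that minimizes $r_t$. These times are deterministic. In epoch $k$, we draw $x_t$ from
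$$\mu_t=\tfrac12(p_t+p_{t_k}).$$
The Bayesian regret in round $t$ is then $(r_t+r_{t_k})/2$. We will show that, with $\tau=2^k$,
$$\sum_{t\in\text{epoch }k}r_t\le C\big(\sqrt{\tau Kq^d}+\tau\eta\sqrt K\big).\tag{11}$$
Since $r_{t_k}$ is at most the average of $r_t$ over the preceding epoch, summing (11) over the epochs proves the proposition.

**Decomposing the regret:** Fix an epoch, and condition throughout on $\mathcal H_{t_k}$. Apply Lemma 4 with $X=x^*$ and $p=p_{t_k}$. For a round $t$ of the epoch and a cell $a$ with $p_t(a)>0$, define
$$\pi_a=p_t(\cdot\mid a),\qquad f_a=\mathbb E[f\mid\mathcal H_t,x^*\in a],\qquad\tilde f_a=\mathbb E[\tilde f\mid\mathcal H_t,x^*\in a],$$
and let $\bar f=\mathbb E[f\mid\mathcal H_t]$. For $a\in\mathcal A_j$ with $j\ge1$, let $a^-\in\mathcal A_{j-1}$ be its parent. Set
$$U_{t,0}=\sum_{a\in\mathcal A_0}p_t(a)\,\pi_a(f_a-\bar f),\qquad U_{t,j}=\sum_{a\in\mathcal A_j}p_t(a)\,(\pi_a-\pi_{a^-})(\tilde f_a-\tilde f_{a^-}).$$

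Let $v_j=\sum_{a\in\mathcal A_j}p_t(a)\pi_a(\tilde f_a)$. Both $\pi_{a^-}$ and $\tilde f_{a^-}$ are $p_t$-weighted averages over the children of $a^-$, so $U_{t,j}=v_j-v_{j-1}$ for $j\ge1$. Moreover, $v_J=\mathbb E[\tilde f(x^*)\mid\mathcal H_t]$. Telescoping, and exchanging $f$ and $\tilde f$ at the two ends, we obtain
$$\mathbb E[f(x^*)-p_t(f)\mid\mathcal H_t]\le2\eta+U_{t,0}+\sum_{j=1}^JU_{t,j}.\tag{12}$$

Below, $P_{a,x}$ denotes the density of $y_t$ given $\mathcal H_t$, $x_t=x$ and $x^*\in a$, and $P_x$ denotes the density without the last condition. Since $x_t$ is independent of $f$ given $\mathcal H_t$, their means are $f_a(x)$ and $\bar f(x)$.

**Bounding the coarsest term:** Let $\Phi_t=\sum_{a\in\mathcal A_0}\sqrt{p_t(a)}$, which is a supermartingale for $t\ge t_k$. By Bayes' rule, Lemma 2 and $\mu_t\ge p_t/2$,
$$\begin{aligned}\Phi_t-\mathbb E[\Phi_{t+1}\mid\mathcal H_t]&=\sum_{a\in\mathcal A_0}\sqrt{p_t(a)}\sum_x\mu_t(x)\Big(1-\int\sqrt{P_{a,x}P_x}\Big)\\&\ge\frac1{32}\sum_{a\in\mathcal A_0}\sqrt{p_t(a)}\,\|f_a-\bar f\|_{p_t}^2.\end{aligned}$$
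Every function $g$ satisfies $\pi_a(g)\le\|g\|_{p_t}/\sqrt{p_t(a)}$. Cauchy–Schwarz therefore gives
$$U_{t,0}\le\sum_{a\in\mathcal A_0}\sqrt{p_t(a)}\,\|f_a-\bar f\|_{p_t}\le\sqrt{32\,\Phi_t\big(\Phi_t-\mathbb E[\Phi_{t+1}\mid\mathcal H_t]\big)}.$$
We sum over the epoch, apply Cauchy–Schwarz again, and telescope. By part 2 of Lemma 4, this yields
$$\sum_t\mathbb EU_{t,0}\le\sqrt{32\tau}\,\Phi_{t_k}\le C\sqrt{\tau Kq^d}.\tag{13}$$

**Bounding the finer terms:** Let $a\in\mathcal A_j$ with $j\ge1$. The measures $\pi_a$ and $\pi_{a^-}$ are both supported on $a^-$, and $\tilde f_a-\tilde f_{a^-}$ is a polynomial on the cube $Q(a)$. It differs from $f_a-f_{a^-}$ by at most $2\eta$. By part 4 of Lemma 4,
$$(\pi_a-\pi_{a^-})(\tilde f_a-\tilde f_{a^-})\le8\cdot2^{b(a)-j}\sqrt K\left(\frac{\|f_a-f_{a^-}\|_p}{\sqrt{p(Q(a))}}+2\eta\right).\tag{14}$$
Since $\mathbb Ep_t(a)=p(a)$, part 1 of Lemma 4 gives
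$$\mathbb E\sum_{a\in\mathcal A_j}p_t(a)\frac{4^{b(a)}}{p(Q(a))}\le5q^d,\qquad\mathbb E\sum_{a\in\mathcal A_j}p_t(a)2^{b(a)}\le\sqrt5.\tag{15}$$
By Lemma 2 and $\mu_t\ge p/2$,
$$\begin{aligned}I(Z_j;x_t,y_t\mid Z_{j-1},\mathcal H_t)&=\mathbb E\sum_{a\in\mathcal A_j}p_t(a)\sum_x\mu_t(x)\,\mathrm{KL}(P_{a,x}\|P_{a^-,x})\\&\ge\frac1{16}\,\mathbb E\sum_{a\in\mathcal A_j}p_t(a)\,\|f_a-f_{a^-}\|_p^2.\end{aligned}\tag{16}$$
By the chain rule and part 3 of Lemma 4, the left side of (16) sums over the epoch to at most $H(Z_j\mid Z_{j-1})\le H(Z_j\mid Z_0)\le Cj$. Combining (14)–(16) by Cauchy–Schwarz gives
$$\sum_t\mathbb EU_{t,j}\le C2^{-j}\big(\sqrt{j\tau Kq^d}+\tau\eta\sqrt K\big).\tag{17}$$

The bound (17) is summable in $j$. Substituting (13) and (17) into (12), and averaging over $\mathcal H_{t_k}$, proves (11). ∎

## V. Bounding the Regret for Unknown Hyperparameters

### A. Approximation by Piecewise Polynomials

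The following lemma shows that one space serves all hyperparameters of a given resolution.

**Lemma 5.** *Fix $\epsilon\in(0,1]$ and $m\ge1$. There exist $q,n\ge1$, $\eta\in[0,1]$ and a bijection $\chi:D\to D$, with $Kq^d\le Cm^d$ and $\eta\sqrt K\le C\epsilon$, such that the following holds. Whenever $m_\lambda(\epsilon)\le m$ and $f\in\mathcal F_\lambda$, the function $f\circ\chi$ is within uniform distance $\eta$ of an element of $\mathcal P(q,n)$.*

*Proof.* We approximate the exponential in (3), take real parts, and bound the error by Cauchy–Schwarz. We may always reduce $\eta$ to at most 1, since $\|f\|_\infty\le1$.

**Matérn kernel:** Take $n=\lceil\nu\rceil$ and $q=\lceil m\rceil$, and let $\chi$ be the identity. On each cube, replace $e^{i\langle\xi,x\rangle}$ by its Taylor polynomial of degree $n$ about the center if $|\xi|\le q$, and by zero otherwise. Since $s_\ell(\xi)\le C\ell^{-2\nu}|\xi|^{-2\nu-d}$, the squared error is at most
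$$CB^2\ell^{-2\nu}\int\min\{1,(|\xi|/q)^{2n+2}\}\,|\xi|^{-2\nu-d}\,d\xi\le CB^2(q\ell)^{-2\nu}\le C\epsilon^2.$$

**SE kernel:** We first find a global polynomial approximation. Let $L=\log(eB/\epsilon)$, $L_0=\log(e/\epsilon)$ and $w=\ell\sqrt L$. Choose a constant $C_1$ such that $s_\ell$ has mass at most $e^{-6L}$ outside the ball of radius $\Omega=C_1\sqrt L/\ell$. Let $n'=\lceil C_2m\rceil$, where $C_2=\max\{6,e\sqrt dC_1\}$.

The inequality $\log(1+w)\le w/\sqrt{1+w}$ gives $m_\lambda(\epsilon)\ge\sqrt{1+w}\,\sqrt L/\ell$. For $|\xi|\le\Omega$ and $x\in D$, the Taylor polynomial of $e^{i\langle\xi,x\rangle}$ of degree $n'-1$ therefore has error at most
$$\Big(\frac{e\sqrt d\,\Omega}{n'}\Big)^{n'}\le(1+w)^{-n'/2}\le e^{-3L}.$$
Discarding the frequencies beyond $\Omega$, we obtain a polynomial $P$ of degree at most $n'$ with $\|f-P\|_\infty\le2Be^{-3L}\le e^{-2L_0}$. We now set $\eta=2e^{-2L_0}$ and distinguish two cases:

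- If $m\le L_0$, we take $q=1$ and $n=n'$, and let $\chi$ be the identity.
- If $m>L_0$, we let $\chi$ apply $v\mapsto(1-\cos\pi v)/2$ to each coordinate. Then $P\circ\chi$ is a trigonometric polynomial, bounded by 2 on $\mathbb R^d$, whose frequencies have norm at most $\pi n'$. By Bernstein's inequality, its directional derivatives of order $j$ are at most $2(\pi n')^j$. We take $n=\lceil2L_0\rceil$ and $q=\lceil e^2\pi\sqrt d\,n'/n\rceil$. On each cube, the Taylor polynomial of degree $n$ then has error at most $2\big(e\pi\sqrt d\,n'/(qn)\big)^{n+1}\le e^{-2L_0}$.

In both cases, $qn\le Cm$ and $n\le CL_0$. Thus $Kq^d\le Cm^d$ and $\eta\sqrt K\le Ce^{-2L_0}L_0^{d/2}\le C\epsilon$. ∎

### B. Completion of the Proof of Theorem 2

Let $\epsilon_i=2^{-i}$, and let $N_i$ be the supremum in the $i$-th term of (2). Each nonzero $N_i$ is at least 1. Since $S$ is finite, the nonzero terms form a finite initial segment, and we run one stage for each of them. Set $\tau_i=\lceil N_i/\epsilon_i^2\rceil$, so that $\sum_i\tau_i\epsilon_i\le2S$.

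Say that stage $i$ *covers* $\lambda$ if $\theta(\lambda)\le\epsilon_i$. Apply Lemma 5 with $(\epsilon_i,N_i^{1/d})$, and then Proposition 1. This gives a *base algorithm* for stage $i$, whose expected regret over $\tau_i$ rounds is at most $C_0\tau_i\epsilon_i$ on every covered class, for a constant $C_0$.

**The algorithm:** We maintain an incumbent point $\hat x_i$, starting from an arbitrary $\hat x_0$. Stage $i$ lasts $2\tau_i$ rounds:

1. Query $\hat x_{i-1}$ for $\tau_i$ rounds, and let $\hat v$ be the average observation.
2. Run the base algorithm afresh for $\tau_i$ rounds, keeping the running sum of $\hat v-y_t$. If this sum ever exceeds $A_i=4(C_0+3)\tau_i\epsilon_i$, abort: play $\hat x_{i-1}$ for the rest of the stage, and set $\hat x_i=\hat x_{i-1}$.
3. If there was no abort, draw $\hat x_i$ uniformly from the $\tau_i$ points chosen by the base algorithm.

After the last stage, the incumbent is played in every round.

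**Analysis of one stage:** Fix $\lambda\in\Lambda$ and $f\in\mathcal F_\lambda$, and let $\Delta_i=\mathbb E[\sup f-f(\hat x_i)]$. Condition on the history before stage $i$, and let $v=f(\hat x_{i-1})$. For the analysis, let the base algorithm continue for all $\tau_i$ rounds, with points $x'_t$, noise terms $z'_t$ and cumulative regret $R'$. Define
$$W_t=\sum_{j\le t}\big(v-f(x'_j)\big),\qquad E=\tau_i|\hat v-v|+\max_{t\le\tau_i}\Big|\sum_{j\le t}z'_j\Big|.$$
The running sum differs from $W_t$ by at most $E$. By Doob's inequality, $\mathbb EE\le3\sqrt{\tau_i}\le3\tau_i\epsilon_i$.

In every round in which the base algorithm is actually followed, we have $W_t\le A_i+E+2$. Hence the first $t$ rounds of the stage have expected regret at most
$$t\Delta_{i-1}+C\tau_i\epsilon_i.\tag{18}$$
If there is no abort, the new incumbent has average value $v-W_{\tau_i}/\tau_i\ge v-(A_i+E)/\tau_i$. Therefore, whether or not the stage covers $\lambda$,
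$$\Delta_i\le\Delta_{i-1}+C\epsilon_i.\tag{19}$$

Now suppose that the stage covers $\lambda$. Since $W_t\le R'$, an abort implies $R'+E>A_i$. By Markov's inequality, this has conditional probability at most $1/4$. Without an abort, the new incumbent has average suboptimality $R'/\tau_i$. Thus
$$\Delta_i\le\tfrac14\Delta_{i-1}+C_0\epsilon_i.\tag{20}$$

**Combining and simplifying:** Let $i^*\ge0$ be the largest integer with $2^{-i^*}\ge\theta(\lambda)$. Stages $1,\dots,i^*$ cover $\lambda$. Since $\Delta_0\le2$, induction using (20) gives $\Delta_i\le C\epsilon_i$ for $i\le i^*$. By (19), we then have $\Delta_i\le C\epsilon_{i^*}\le C\theta(\lambda)$ for all $i\ge i^*$.

By (18), each stage $i\le i^*$ costs at most $C\tau_i\epsilon_i$. All later rounds cost at most $C\theta(\lambda)$ each, plus $C\tau_i\epsilon_i$ per stage. The total over $T$ rounds is at most $C(S+T\theta(\lambda))$. ∎

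### C. Proof of Corollary 1

A single hyperparameter with target $\theta$ contributes at most $2N_\lambda(\theta)/\theta$ to $S$, and contributes nothing if $\theta=1$. In particular, the target $\epsilon^*_\lambda$ contributes at most $2T\epsilon^*_\lambda$, and the target $\epsilon_\lambda(\rho)$ contributes at most $2\rho$.

**Part 1:** The upper bound is Theorem 2 with $\Lambda=\{\lambda\}$ and $\theta=\epsilon^*_\lambda$. For the lower bound, let $\rho=T\epsilon_\lambda^*$, so that $\epsilon_\lambda(\rho)\ge\epsilon_\lambda^*$. Either $R_T(\lambda)>\rho$, or Theorem 1 with $\lambda_0=\lambda_1=\lambda$ gives $R_T(\lambda)\ge c\rho$.

**Part 2:** Given an algorithm, set $\rho=R_T(\lambda_0)$. Nesting gives $R_T(\lambda_1)\ge\rho$, and Theorem 1 gives $R_T(\lambda_1)\ge cT\epsilon_{\lambda_1}(\rho)$. Conversely, given $\rho\ge R_T^*(\lambda_0)$, the targets $\epsilon^*_{\lambda_0}$ and $\epsilon_{\lambda_1}(\rho)$ give $S\le C\rho$, and Theorem 2 applies.

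**Part 3:** Take $\theta(\lambda)=\min\{1,\frac\rho Tu_\lambda\log^2(eu_\lambda)\}$, and let $v_i=2^{-i}T/\rho$. Suppose that $\theta(\lambda)\le2^{-i}$ for some $i\ge1$. Then $\epsilon_\lambda(\rho)\le2^{-i}<1$, so
$$N_\lambda(2^{-i})\le N_\lambda(\epsilon_\lambda(\rho))=\rho\epsilon_\lambda(\rho)\le\rho^2u_\lambda/T.$$
We also have $1\le u_\lambda\log^2(eu_\lambda)\le v_i$, which implies $u_\lambda\le Cv_i/\log^2(ev_i)$. The $i$-th term of $S$ is thus at most $C\rho/\log^2(ev_i)$, and vanishes unless $v_i\ge1$. Since the $v_i$ form a geometric sequence, $S\le C\rho$, and Theorem 2 applies. ∎

### D. Completion of the Proof of Theorem 3

We index the classes by $\ell$ alone. Let $\alpha=1/\beta-2$, which equals $0$ for the SE kernel and $d/\nu$ for the Matérn kernel. Define
$$M_\ell=\left(\frac{\log T}{\log(1+\ell\sqrt{\log T})}\right)^d\ \text{ (SE)},\qquad M_\ell=\ell^{-d}\ \text{ (Matérn)}.$$
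In both cases, $M_\ell$ is decreasing in $\ell$, and $1\le M_\ell\le(2\log T/\ell)^d$. From the definition of $N_\ell$,
$$N_\ell(\epsilon)\le CM_\ell\epsilon^{-\alpha}\ \text{ for }\epsilon\in[T^{-1},1],\qquad N_\ell(\epsilon)\ge cM_\ell\epsilon^{-\alpha}\ \text{ for }\epsilon\le T^{-\beta/4}.\tag{21}$$
Now set
$$\delta_\ell=(M_\ell/T)^\beta,\qquad\Gamma=(M_{\ell_1}/M_{\ell_0})^{\beta^2},\qquad\bar\epsilon=\Gamma\delta_{\ell_1}.$$
Both parts of the theorem amount to $\Gamma_T\asymp\Gamma$. We will use the identities
$$M_\ell=T\delta_\ell^{2+\alpha},\qquad\delta_{\ell_1}=\Gamma^{2+\alpha}\delta_{\ell_0}.\tag{22}$$

Since $\beta\le\frac12$, we have $\bar\epsilon\le M_{\ell_1}^{3/4}T^{-\beta}$. The assumption $\ell_1^{-d}\le T^{\beta/2}$ then gives, for large $T$,
$$\bar\epsilon\,\ell_1^{-d/2}\le(2\log T)^dT^{-3\beta/8}\le T^{-\beta/4}.\tag{23}$$
In particular, $T^{-1}\le\delta_\ell\le T^{-\beta/4}$ on $[\ell_1,\ell_0]$. By (21) and (22), $N_\ell(\delta_\ell)\asymp T\delta_\ell^2$. Since $N_\ell$ is decreasing, it follows that $\epsilon_\ell^*\asymp\delta_\ell$, and Corollary 1 gives $R_T^*(\ell)\asymp T\delta_\ell$. These are the known-lengthscale rates in Table I.

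**Lower bound:** Let $\rho=N_{\ell_1}(\bar\epsilon)/\bar\epsilon$, so that $\epsilon_{\ell_1}(\rho)=\bar\epsilon$. By (21) and (22),
$$\rho\ge cT\delta_{\ell_1}\Gamma^{-1-\alpha}=c\Gamma T\delta_{\ell_0}.$$
If $R_T(\ell_0)>\rho$, the ratio at $\ell_0$ is at least $c\Gamma$. Otherwise, Theorem 1 applies. By (23), the minimum in (1) equals $\bar\epsilon$, so $R_T(\ell_1)\ge c\Gamma T\delta_{\ell_1}$. In either case, the largest ratio is at least $c\Gamma$.

**Upper bound:** Apply Theorem 2 with $\theta(\ell)=\Gamma\delta_\ell\le\bar\epsilon$. The $i$-th term of $S$ vanishes unless $2^{-i}\ge T^{-1}$. By (21) and (22), it is at most
$$CT\,\Gamma^{-2-\alpha}\,2^{i(1+\alpha)}\min\{2^{-i},\bar\epsilon\}^{2+\alpha}.$$
These bounds decay geometrically on both sides of $2^{-i}=\bar\epsilon$. Hence $S\le CT\Gamma^{-2-\alpha}\bar\epsilon=C\Gamma T\delta_{\ell_0}$. Since $\delta_{\ell_0}\le\delta_\ell$, we conclude that $R_T(\ell)\le C\Gamma T\delta_\ell$ for every $\ell\in[\ell_1,\ell_0]$. ∎

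## VI. Conclusion

We have determined, up to constant factors, the price of an unknown lengthscale in non-Bayesian GP bandit optimization, along with the optimal trade-off between any two nested classes. For the Matérn kernel, the price grows polynomially with the range of lengthscales. For the SE kernel, it remains bounded until the shortest lengthscale approaches $(\log T)^{-1/2}$.

Three questions remain open. First, the base algorithm is obtained by minimax duality, and we make no claim about its computational cost. Second, we do not know whether the factor $\log^2(eu_\lambda)$ can be removed from the guarantee for all hyperparameters at once. Third, our bounds need not match when $B$ is fixed and the lengthscale is so short that the second term in (1) is the smaller one.

## Appendix: Proof of Lemma 2

Both densities have second moment at most 2. By Cauchy–Schwarz,
$$\Delta^2=\Big(\int y\,(P-P')\Big)^2\le\int\big(\sqrt P-\sqrt{P'}\big)^2\cdot\int y^2\big(\sqrt P+\sqrt{P'}\big)^2\le2h^2\cdot8.$$
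By Jensen's inequality, $\mathrm{KL}(P\|P')\ge-2\log(1-h^2)\ge2h^2$. ∎
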